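# Capacity phases of neural sequences in low-rank RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural population can hold a short-term memory in the order in which its neurons become active. Low-rank recurrent neural networks (RNNs) produce such sequences with slow-point manifolds or limit cycles. We ask how many different orders one network can produce. We consider $N$ recorded neurons in a noise-free tanh network of rank $K$, which may also contain unrecorded neurons. In a sequence of width $k\ge2$, the input current of each recorded neuron is positive for one interval, this interval overlaps those of the next $k-1$ neurons, and at most $2k$ recorded neurons are active at once. For fixed $k$ and large $N$, the largest repertoire has three phases. It is at most quadratic in $N$ at rank two, exponential at rank three, and $(N!)^{\gamma+o(1)}$ for $4\le K\le 2k$, where
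$$\gamma=\frac{\lfloor K/2\rfloor-1}{k-1}.$$
A number of unrecorded neurons depending only on $K$ suffices to attain the last two growth rates. With enough unrecorded neurons, slow-point manifolds and limit cycles support the same repertoires from rank three on. Finally, with probability tending to one, two independent random orders of the same neurons require rank exactly four.

## 1 Introduction

While an animal waits to act on a cue, neurons in the hippocampus and parietal cortex become active one after another, and the sequence depends on what is being remembered (Pastalkova et al., 2008; Harvey et al., 2012). RNNs can learn to store memories in this way (Rajan et al., 2016).

Kurtkaya et al. (2025) traced such sequences to two latent mechanisms. In one, the network drifts along a slow-point manifold and then settles. In the other, it follows a limit cycle and repeats the sequence after the trial. They exhibited both in rank-two networks performing a task without cues, and used full-rank networks for cue discrimination. This leaves open how much cue-specific information the sequences of a low-rank network can carry.

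We address three questions. **Q1:** How many firing orders can one network of rank $K$ generate in a given population? **Q2:** Does the answer depend on the latent mechanism? **Q3:** What rank is needed to give each cue its own, unrelated order?

Our contributions are as follows. (i) We determine how the repertoire grows with population size at each rank $K\ge3$, and prove a quadratic upper bound at rank two (Theorem 1). (ii) We attain the optimal exponent with a latent clock that lingers at slow points and redirects one rotation plane at a time. (iii) We show that, from rank three on and with no limit on network size, each sequence can be assigned to either mechanism (Theorem 2). (iv) For large populations, we determine the rank needed for $P$ random orders up to a constant factor, and exactly when $P=2$ or $P\ge4k^3$ (Theorem 3). All proofs are in **Methods**.

## 2 Background

We use the model of Kurtkaya et al. during the delay period, without input or noise:
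$$\tau\dot r=-r+\tanh(Wr+b),\qquad W_{ij}=m_i\cdot n_j,\quad m_i,n_j\in\mathbb R^K .$$
"Rank $K$" will mean rank at most $K$. The latent state $\kappa=\sum_j n_jr_j$ obeys
$$\tau\dot\kappa=-\kappa+\sum_j n_j\tanh(m_j\cdot\kappa+b_j).\tag{1}$$
We identify a cue with the initial state that it sets. A *trial* is a solution on a compact time interval. Neuron $i$ is *active* when its input current $I_i=m_i\cdot\kappa+b_i$ is positive.

**Definition.** Fix $N$ recorded neurons and $k\ge2$. A $C^1$ latent path generates a *sequence of width $k$* with *order* $\pi$ if the following hold.

- **(a)** Each recorded current is negative at both ends of the path and has exactly two zeros, both simple, called its onset and offset. The onsets are distinct and occur in the order $\pi(1),\dots,\pi(N)$.
- **(b)** Neuron $\pi(j)$ is active at the onset of $\pi(j')$ whenever $j<j'<j+k$.
- **(c)** At each time, at most $2k$ recorded currents are nonnegative.

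These conditions and the order survive time changes and $C^1$-small perturbations of the path. Let $M(N,K,k)$ be the largest number of orders generated by trials of a single rank-$K$ network, with any number of unrecorded neurons. We assume $N>2k$ throughout.

*Earlier work on capacity and rank.* Rajan et al. (2016) studied the capacity for multiple sequences numerically. Kumar et al. (2026) constructed superpolynomially many limit cycles in binary networks without a rank constraint. At low rank, Pals et al. (2024) used hyperplane arrangements to find fixed points in polynomial time, and Lienkaemper (2022) used orderings of neural activity to bound its dimension.

The closest results concern static patterns. Clarkson and Shor (1989) counted the sparse patterns of an arrangement. The neighborliness of cyclic polytopes (Gale, 1963) makes every pattern with at most $k$ active units available in $2k$ affine dimensions, a fact that Grivas et al. (2024) applied to output layers. Our Theorem 1(iii) is a dynamical version of this fact. To our knowledge, the repertoire below rank $2k$ has not been determined before.

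## 3 Results

### 3.1 Three phases of the sequence repertoire

We begin with **Q1**. Write $d=\lfloor K/2\rfloor$ and $\gamma=(d-1)/(k-1)$.

**Theorem 1.** *Let $k\ge2$ and $N>2k$.*

*(i) If $K\le2$, then $M\le 2N^2$.*

*(ii) If $3\le K\le2k$, then $M\ge2^{\lfloor N/2\rfloor}$ and*
$$c\,\max\{K,(N/k)^\gamma\}\;\le\;M^{1/N}\;\le\;C\,K\,(N/k)^\gamma ,\tag{2}$$
*where $c,C>0$ are absolute constants. The lower bounds hold with at most $H_K$ unrecorded neurons, all inactive during the trials, where $H_K$ depends only on $K$.*

*(iii) If $K\ge2k$, then $M=N!$.*

For example, width $k=4$ gives the following growth rates as $N\to\infty$.

| Rank | 2 | 3 | 4, 5 | 6, 7 | 8 or more |
|---|---|---|---|---|---|
| Orders | $O(N^2)$ | $e^{\Theta(N)}$ | $(N!)^{1/3+o(1)}$ | $(N!)^{2/3+o(1)}$ | $N!$ |

Equation (2) also covers broad sequences. If $K\ge3$ and $k\ge K\ln N$, the capacity of the firing order is $\log_2K+O(1)$ bits per neuron.

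*Where the exponent comes from.* For fixed $k$, only $O(N^d)$ sets of $k$ neurons can be active together. Cutting the sequence into disjoint blocks would give the exponent $d/k$, which is too large when $d<k$. Blocks that share a neuron constrain each other: the shared neuron leaves only about $N^{d-1}$ continuations, and such a choice occurs once every $k-1$ onsets.

*A mechanism that attains it.* Divide the latent space into $d$ planes, each carrying a ring of neuron groups. While $d-1$ planes keep their groups active, the remaining plane falls silent and turns to a new group. A periodic clock with $d$ slow points schedules these resets. The long wait at each slow point amplifies small differences in the initial state, so the cue can select every group in turn.

### 3.2 Influence of the latent mechanism

For **Q2**, we separate what happens during a trial from what happens after it.

**Theorem 2.** *Let $K\ge3$. Fix the parameters $(m_i,b_i)$ of the recorded neurons and finitely many latent paths that generate sequences. Label each path "settling" or "repeating". Then some rank-$K$ network, containing these neurons and finitely many others, has a trial arbitrarily $C^1$-close to each path, with the following behavior.*

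- *After a settling trial, the recorded neurons stay inactive and the network converges to a stable fixed point.*
- *A repeating trial lies on a stable limit cycle.*

The paths may be traversed arbitrarily slowly, so settling trials can be made to follow slow-point manifolds. Thus, for $K\ge3$, restricting the network to either mechanism leaves $M$ unchanged.

### 3.3 The rank needed for cue-specific sequences

A large repertoire need not contain the orders that a task calls for. For **Q3**, let $K^*$ be the least rank at which one network generates $P$ prescribed orders of the same $N$ neurons at width $k$.

**Theorem 3.** *Fix $k,P\ge2$ and draw the orders independently and uniformly. With probability tending to one as $N\to\infty$,*
$$\max\Big\{4,\ \frac{k(P-1)}{k+P}\Big\}\;\le\;K^*\;\le\;2\min\{P,k\}.$$
*In particular, $K^*=4$ when $P=2$. Moreover, with probability tending to one, $K^*=2k$ when $P\ge4k^3$.*

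The required rank is therefore of order $\min\{P,k\}$. The proof also gives a signature of low rank. For large $N$, any two orders generated at rank three have a common set of between $N/4$ and $3N/4$ neurons that occupies only $O_k(\sqrt N\log N)$ consecutive runs in each order.

## 4 Discussion

*How many orders can a low-rank network generate?* At rank two, trajectories cannot cross, and the repertoire is at most quadratic. A third dimension permits independent local swaps. From rank four on, activity can jump across the population, and each further pair of dimensions adds $1/(k-1)$ to the exponent until it reaches one.

*Does the mechanism matter?* From rank three on, finitely many firing orders in a recorded subpopulation cannot reveal whether the sequences will repeat. This makes precise one aspect of the within-trial equivalence observed by Kurtkaya et al.

*What rank do unrelated orders require?* Two cues already require rank four in a large shared population. This conclusion does not apply when different cues recruit different neurons.

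*Concluding remarks.* These are results on expressivity, and we do not claim that training finds the networks. In our constructions, the unrecorded neurons drive the latent flow. Large repertoires also need precise cues, since among $M$ initial states in a fixed bounded latent region, two are within $O(M^{-1/K})$. The upper bounds concern input currents, and need not hold for thresholded rates if the currents vary faster than the rates can follow. The upper bound in (2) does not use the dynamics, so it also holds for arbitrarily driven paths in the same latent space.

# Methods

Let $Z$ be the open convex set of latent states at which all recorded currents are negative. Every sequence starts and ends in $Z$.

## S1 Upper bounds on the repertoire

### S1.1 Rank two

We prove Theorem 1(i), taking $K=2$. The threshold lines $I_i=0$ are distinct by (a). Call their intersection points *vertices*. Choose one trial per order. The initial states whose trials hit a given vertex form an orbit segment, so after a small perturbation the trials avoid all vertices.

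Keep the arc of each trial from its first onset to its last offset. By (b), it meets $\overline Z$ only at its endpoints. The flow leaves $Z$ at one endpoint and enters $Z$ at the other. By uniqueness of solutions, the arcs are simple, and arcs with different orders are disjoint.

Join all endpoints by segments to a point $o\in Z$. We obtain Jordan curves that meet only at $o$, so their interiors are nested or disjoint. Each threshold line crosses each curve exactly twice and meets its interior in one chord.

Every curve encloses a vertex. Indeed, if each neuron's active interval contained that of its successor, all $N>2k$ neurons would be active at once. So two chords have interlaced endpoints and must cross. The enclosed vertex sets are therefore nonempty and pairwise nested or disjoint. Such a family on at most $\binom N2$ points has fewer than $N^2$ distinct members.

Two curves enclosing the same vertices are nested, with no vertex between them. The threshold lines then cross the region between them in $2N$ disjoint segments, each joining one curve to the other. These segments occur in the same order along both curves, read counterclockwise from $o$. Hence the enclosed set and the direction of travel determine the firing order, and $M\le2N^2$. ∎

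### S1.2 Counting sparse patterns

Let $3\le K\le2k$ and put $a_i=(m_i,b_i)\in\mathbb R^{K+1}$. A set $S$ of recorded neurons is a *pattern* if some $v$ has $a_i\cdot v>0$ for $i\in S$ and $a_i\cdot v<0$ otherwise. Patterns survive small perturbations of the $a_i$. For upper bounds we may therefore assume that any $K+1$ of the $a_i$ are linearly independent.

The next lemma is the sampling argument of Clarkson and Shor (1989), with explicit constants. It uses a consequence of the upper bound theorem (McMullen, 1970): a $K$-polytope with at most $N$ facets has at most $2\binom Nd$ vertices.

**Lemma S1.** *At most $2^{2K+L+1}\binom Nd$ patterns have size at most $L$.*

*Proof.* Call a ray *shallow* if exactly $K$ of the forms $a_i\cdot v$ vanish on it and at most $L$ are positive. The closed cone of a pattern is pointed, so it has an extreme ray. This ray is shallow if the pattern has size at most $L$. Each ray arises from at most $2^K$ patterns.

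Keep each neuron independently with probability $1/2$, obtaining a set $R$. With probability at least $2^{-K-L}$, the set $R$ contains all vanishing forms of a given shallow ray and none of its positive forms. If $|R|=K$, at most two rays have this property. If $|R|>K$, every such ray is an extreme ray of $\{v:a_i\cdot v\le0\text{ for }i\in R\}$, which is then a cone over a $K$-polytope. In either case there are at most $2\binom Nd$ of them. Taking expectations, there are at most $2^{K+L+1}\binom Nd$ shallow rays. ∎

Let $\mathcal E$ be the family of $k$-sets contained in a pattern of size at most $2k$. Since $\binom Nd\le(ek/d)^d(N/k)^d\le e^k(N/k)^d$, the lemma gives
$$|\mathcal E|\le C_0^k\,(N/k)^d,\qquad C_0=2^9e.\tag{S1}$$

### S1.3 Counting orders within a block

Call an ordering of a set $B$ *traceable* if each initial segment equals $S\cap B$ for some pattern $S$.

**Lemma S2.** *A set of $\ell$ neurons has at most $(13^3D)^\ell$ traceable orderings, where $D=K+1$.*

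*Proof.* Let $f(\ell)$ be the largest such number. For $\ell\le D$ we have $f(\ell)\le \ell!\le D^\ell$. For $\ell>D$, the number of sets $S\cap B$ is at most $2\sum_{j<D}\binom{\ell-1}j\le(e\ell/D)^D$ (Cover, 1965). The first half of a traceable ordering is one of these sets, and both halves are ordered traceably. Hence
$$f(\ell)\le(e\ell/D)^Df(\ell_1)f(\ell_2),\qquad \ell_1=\lfloor\ell/2\rfloor,\quad \ell_2=\lceil\ell/2\rceil .$$

We claim the stronger bound $f(\ell)\le(13^3D)^\ell(13\ell/D)^{-D}$ for $\ell\ge D/3$. For $D/3\le\ell\le D$ it follows from $(13\ell/D)^D\le13^{3\ell}$. For $\ell>D$, we have $\ell_1\ge\ell/3$ and $\ell_1\ell_2\ge2\ell^2/9$. The induction closes because
$$\frac{e\ell}{D}\cdot\frac{D^2}{13^2\ell_1\ell_2}\le\frac{9e}{26}\cdot\frac{D}{13\ell}\le\frac D{13\ell}.\qquad∎$$

### S1.4 Chaining the blocks

We prove the upper bound in (2). Call an order *compatible* with the patterns if any $k$ consecutive neurons form a member of $\mathcal E$, and any run of at most $k$ consecutive neurons is ordered traceably. Every sequence has a compatible order: apply (b) and (c) to the pattern just after each onset.

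Let $J=\lfloor(N-1)/(k-1)\rfloor$, so that $N/(2k)\le J\le N/(k-1)$. Write $\deg x$ for the number of members of $\mathcal E$ containing neuron $x$. Generate an order by the following uniform random choices, aborting if a step is impossible or reuses a neuron.

1. Choose a first neuron $x_0$.
2. For $j=0,\dots,J-1$, choose $E\in\mathcal E$ containing $x_j$. Append a traceable ordering of $E\setminus\{x_j\}$, and call its last neuron $x_{j+1}$.
3. Append a traceable ordering of the remaining neurons.

By Lemma S2, a given compatible order appears with probability at least
$$\Big[N\,(13^3D)^N\prod_{j<J}\deg x_j\Big]^{-1}.$$
Its neurons $x_j$ are distinct, so their degrees sum to at most $k|\mathcal E|$. The arithmetic–geometric mean inequality and (S1) give
$$\prod_{j<J}\deg x_j\le\Big(\frac{k|\mathcal E|}J\Big)^J\le\big(2k\,C_0^k(N/k)^{d-1}\big)^J\le(2C_0)^{2N}(N/k)^{\gamma N}.$$
The probabilities sum to at most one, so there are at most $(CK)^N(N/k)^{\gamma N}$ compatible orders. ∎

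## S2 Latent models that attain the lower bounds

### S2.1 From polynomial flows to networks

The following lemma uses a standard finite-difference construction (see Pinkus, 1999).

**Lemma S3.** *Suppose finitely many trajectories of a polynomial vector field $F$ on $\mathbb R^K$ generate sequences. Then a rank-$K$ network generates the same orders. Its unrecorded neurons are inactive during these trials, and their number depends only on $K$ and the degree of $F$.*

*Proof.* Write the polynomial map $\kappa+\tau F(\kappa)$ as a combination of powers $(w\cdot\kappa)^p$, taken from a finite list that depends only on $K$ and the degree. Choose $b_0<0$ at which no derivative of $\tanh$ vanishes. As $\delta\to0$,
$$\frac1{\delta^p\tanh^{(p)}(b_0)}\sum_{j=0}^p(-1)^{p-j}\binom pj\tanh(b_0+j\delta\,w\cdot\kappa)\longrightarrow(w\cdot\kappa)^p$$
uniformly on compact sets, and the currents in this sum tend to $b_0$.

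Use these units as unrecorded neurons, and give the recorded neurons $n_i=0$. Then (1) approximates $F$ uniformly on compact sets, so its trajectories approximate the given ones in $C^1$. After a further small perturbation the $n_j$ span $\mathbb R^K$, and every latent initial state comes from a network state. ∎

### S2.2 The shuffling model

We prove $M\ge2^{\lfloor N/2\rfloor}$ and $M^{1/N}\ge cK$. Let
$$q=\min\{\lceil K/2\rceil,\lfloor k/2\rfloor+1\}\ge\max\{2,K/4\}.$$
Split the neurons into $G=\lceil N/q\rceil$ groups of size $q$, the last possibly smaller. We will activate the groups in a fixed order, with arbitrary orders inside them.

*Dynamics.* Use the $2q-1\le K$ real coordinates given by $z\in\mathbb C$, $w_1\in\mathbb R$ and $\zeta_2,\dots,\zeta_{q-1}\in\mathbb C$. Put $\zeta_1=|z|^2-1+\mathrm iw_1$, $w_l=\operatorname{Im}\zeta_l$ and $w_q=0$. Consider
$$\frac{d}{ds}\arg z=1,\qquad \frac{d\zeta_l}{ds}=\mathrm i\,\delta^{-3}\big(|\zeta_l|^2-\delta^2\big)\zeta_l .$$
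Multiplying this field by $|z|^2$ is a time change and makes it polynomial of degree at most eight.

Start at $\arg z=0$ and $\zeta_l=\delta\sqrt{1+\delta\Omega_l}$. Then $\zeta_l$ rotates at frequency $\Omega_l$. As $\delta\to0$, we have $z\to e^{\mathrm is}$ and $w_l/\delta\to\sin(\Omega_ls)$ in $C^1[0,1]$, for $l<q$.

*Currents.* Let $p=\lceil(k-1)/q\rceil$. Choose rationally independent times $0<t_1<\dots<t_{G+p+1}<1$, and times $t_j'\in(t_{j+p},t_{j+p+1})$. Give neuron $l$ of group $j$ the current
$$\operatorname{Re}\big(ze^{-\mathrm i(t_j+t_j')/2}\big)-\cos\frac{t_j'-t_j}2+w_l .$$
In the limit $\delta\to0$, it is positive exactly on $(t_j,t_j')$, with simple zeros. For small $\delta$, each group thus stays active through the onsets of the next $p$ groups, which gives (b). At most $(p+1)q\le k+2q-2\le2k$ currents are nonnegative at once, which gives (c).

*Orders.* Within a group, the currents differ only through $w_l$. For small $\delta$, the onsets in group $j$ therefore follow the decreasing order of
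$$\sin(\Omega_1t_j),\ \dots,\ \sin(\Omega_{q-1}t_j),\ 0,$$
provided these numbers are distinct. By Kronecker's theorem, $(\Omega t_j)_{j\le G}$ is dense modulo $2\pi$ as $\Omega$ ranges over $\mathbb R$. We can therefore prescribe the rankings in all groups simultaneously. There are finitely many prescriptions, so one $\delta$ serves them all.

The number of orders is the product of the factorials of the group sizes. From $n!\ge2^{n-1}$, it is at least $2^{N-G}\ge2^{\lfloor N/2\rfloor}$. From $n!\ge(n/e)^n$, it is at least $(q/e)^Ne^{-q/e}\ge(q/e^2)^N$. Lemma S3 completes the proof. ∎

### S2.3 The relay model

We prove $M^{1/N}\ge c(N/k)^\gamma$, and may assume $2\le d\le k$. The use of strong kicks to realize arbitrary itineraries follows the anti-integrable limit of Aubry and Abramovici (1990).

*Schedules.* Write $k-1$ as a sum of $d-1$ positive integers that differ by at most one. Repeat this list of sizes periodically to split the neurons into groups $1,\dots,G$, truncating the last group. Assign group $j$ to the plane $a\in\{1,\dots,d\}$ with $a\equiv j\pmod d$, and give it the preferred angle $x_j=j/(G+1)$.

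A *schedule* is a permutation $\sigma$ of the groups that fixes $G$ and preserves plane and size. There are at most $2d$ combinations of plane and size. With $G'=G-1$, the bound $n!\ge(n/e)^n$ and convexity give at least $(G'/(2ed))^{G'}$ schedules.

From $G\ge(d-1)\lfloor N/(k-1)\rfloor$ we obtain $G'\ge dN/(8k)$ and $G'\ge\gamma N-d$. Also $G'\le N$ and $(N/k)^d\le(N/k)^k\le e^N$. The number of schedules is therefore at least
$$\Big(\frac N{16ek}\Big)^{G'}\ge(16e^2)^{-N}(N/k)^{\gamma N}.$$
It remains to realize all schedules in one polynomial flow.

*Dynamics.* Use $z_1,\dots,z_d\in\mathbb C$, with indices modulo $d$. Write $|z_a|^2=1+\eta h_a$ and $y_a=\arg z_a$, where $0<\eta\le1$. The radii will follow the clock
$$h_a(s)=1-\cos(s-\pi a/d).$$
On this curve, $\cos s$ and $\sin s$ are affine functions of $(h_1,h_2)$. The clock thus solves an autonomous system $dh_a/ds=A_a(h_1,h_2)$ with each $A_a$ affine. Set
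$$\frac{dz_a}{ds}=z_a\left[\frac{\eta A_a(h_1,h_2)}{2|z_a|^2}+\mathrm i\,\frac{\lambda\operatorname{Im}z_{a-1}}{\varepsilon+h_a}\right].\tag{S2}$$
Radii started on the clock stay on it, and the angles obey
$$\frac{dy_a}{ds}=\frac{\lambda\,|z_{a-1}|\sin y_{a-1}}{\varepsilon+h_a}.\tag{S3}$$
Multiplying (S2) by $\prod_a|z_a|^2(\varepsilon+h_a)$, which is positive on the clock, is a time change. It makes the field polynomial of degree at most $4d+1$, and creates a slow point wherever some $h_a$ vanishes.

*Resets and holds.* For $j=a+nd$ with $1\le a\le d$, let $s_j=\pi a/d+2\pi n$. With $\omega=\pi/(4d)$, these times are at least $4\omega$ apart. Call $[s_j-\omega,s_j+\omega]$ *reset $j$* and $[s_j+\omega,s_{j+d}-\omega]$ *hold $j$*. Both concern plane $a$.

Give each neuron of plane $a$ with preferred angle $x$ the current
$$\operatorname{Re}(z_ae^{-\mathrm ix})-\sqrt{1+\eta(1-\cos\theta)},$$
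where the numbers $\theta\in(\omega,2\omega)$ are distinct within a group. During a reset, all currents of that plane are negative, whatever its angle. Fix $\eta$ so small that $\sqrt{1+2\eta}\,\cos\frac1{G+1}<1$.

For a schedule $\sigma$, define targets $X_j=x_{\sigma(j)}$ for $1\le j\le G$, and $X_j=0$ otherwise. The trial runs from $s_0+\omega$ to $s_{G+d}+\omega$.

Suppose first that the angle equals $X_j$ throughout each hold $j$. By the choice of $\eta$, only group $\sigma(j)$ is activated in that plane, and none is when $X_j=0$. Its neurons have simple onsets at $s_j+\theta$ and simple offsets at $s_{j+d}-\theta$. Each group stays active through the onsets of the next $d-1$ groups, which contain $k-1$ neurons or all remaining ones. At any time, nonnegative currents occur in at most $d$ consecutive groups, containing at most $2(k-1)$ neurons. Thus (a)–(c) hold, and different schedules give different orders.

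There is then a $\xi\in(0,1/10]$ such that the same conclusions hold, for every schedule, whenever $|y_a-X_j|\le2\xi$ modulo $2\pi$ and $|dy_a/ds|\le\xi$ during each hold. During a hold, (S3) gives $|dy_a/ds|\le2\lambda/(1-\cos\omega)$. Fix $\lambda>0$ so that this is at most $\xi/(4\pi)$. The angle then drifts by at most $\xi/2$ per hold, for every $\varepsilon>0$.

*Selecting the schedule.* Choose $\varepsilon>0$ so small that
$$\frac{\lambda\xi}3\int_{-\omega}^{\omega}\frac{ds}{\varepsilon+1-\cos s}-3\xi>4\pi .\tag{S4}$$
Start with $y_d=u\in[-\xi,\xi]$ and all other angles zero. Let $Y_j(u)$ be the real-valued angle of the plane concerned at the end of reset $j$. It is continuous in $u$.

We construct nested compact intervals $\Lambda_j$ that $Y_j$ maps onto a $2\pi\mathbb Z$-translate of $[X_j-\xi,X_j+\xi]$. Take $\Lambda_0=[-\xi,\xi]$. Given $\Lambda_j$, choose $u_\pm\in\Lambda_j$ that map to the upper and lower endpoints.

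Reset $j+1$ lies inside hold $j$. Throughout it, the driving angles in (S3) for $u_+$ and $u_-$ therefore differ by at least $\xi$. Up to a common multiple of $2\pi$ they lie in $[-1.2,1.2]$, where the cosine exceeds $1/3$. Their sines thus differ by at least $\xi/3$. The driving radius is the same for both and at least one. The driven angles differ by at most $3\xi$ when the reset begins, by induction or by the initial condition.

By (S3) and (S4), $Y_{j+1}(u_+)-Y_{j+1}(u_-)>4\pi$. Hence $Y_{j+1}(\Lambda_j)$ covers a translate of the next target interval, and some compact subinterval $\Lambda_{j+1}$ maps onto it.

Any $u\in\Lambda_{G+d}$ realizes $\sigma$. The constants do not depend on $\sigma$, so Lemma S3 applies. This completes the proof of Theorem 1(ii). ∎

## S3 Assigning mechanisms to sequences

### S3.1 Proof of Theorem 2

Close each path by adding an arc inside $Z$. Since $K\ge3$, smooth embeddings of a compact one-dimensional manifold are $C^1$-dense among its maps to $\mathbb R^K$ (Hirsch, 1976). We may therefore take the closed curves to be smooth, embedded and pairwise disjoint.

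In a tubular neighborhood of such a curve $\Gamma$, let $s(\kappa)$ be the parameter of the nearest point, and define
$$F(\kappa)=v(s)\,\Gamma'(s)-\big(\kappa-\Gamma(s)\big).$$
For a repeating path, take $v\equiv1$. For a settling path, take a smooth $v$ that equals one on the original path and whose first zero on the added arc has negative slope.

The distance to $\Gamma$ decays as $e^{-t}$, because $\kappa-\Gamma(s)$ is orthogonal to $\Gamma'(s)$. In the first case $\Gamma$ is a hyperbolic attracting cycle. In the second, the trajectory continues inside $Z$ to a hyperbolic sink.

Extend $F$ smoothly to $\mathbb R^K$. Finite sums of tanh units approximate $\kappa+\tau F(\kappa)$ in $C^1$ on any ball (Hornik et al., 1990). Build the network from these units as in Lemma S3. Hyperbolic cycles and sinks persist, as do finite trajectory segments and small trapping neighborhoods of the sinks inside $Z$. Start each repeating trial on its perturbed cycle. The attractors are also stable in the full network, since $r$ is a stable linear filter of a function of $\kappa$. ∎

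### S3.2 Proof of Theorem 1(iii)

Choose distinct angles $x_i$. On $\mathbb R^{2k}$, give neuron $i$ the current
$$-1+\sum_{l=1}^k(\kappa_{2l-1}\cos lx_i+\kappa_{2l}\sin lx_i).$$
For $|S|\le k$, let $Q_S(x)=\prod_{i\in S}(1-\cos(x-x_i))$, with mean $\overline Q_S>0$. The trigonometric polynomial $\varepsilon-(1+\varepsilon)Q_S/\overline Q_S$ has degree at most $k$ and constant term $-1$. For small $\varepsilon>0$, it defines a latent state whose currents are positive on $S$ and negative elsewhere.

Given an order, list the active sets obtained by adding its neurons one at a time. Remove the oldest neuron whenever $k$ are active, and remove the remaining ones one at a time at the end. Join the corresponding states by segments and round the corners. On each segment exactly one current changes sign, at a simple zero, so the path generates the given order. Apply Theorem 2 to all $N!$ paths. ∎

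## S4 Proof of Theorem 3

### S4.1 The upper bound

Rank $2k$ suffices by Theorem 1(iii). For rank $2P$, use $z_1,\dots,z_P\in\mathbb C$. Let $j_p(i)$ be the position of neuron $i$ in order $p$, and give it the current
$$\sum_{p=1}^P\operatorname{Re}\big(z_pe^{-\mathrm i\Delta j_p(i)}\big)-\cos\frac{(k-\frac12)\Delta}2,\qquad \Delta=\frac1{N+2k}.$$
The path with $z_p=e^{\mathrm it}$ for $-k\Delta\le t\le(N+k)\Delta$, and all other coordinates zero, generates order $p$. Apply Theorem 2.

### S4.2 Two orders exclude rank three

We use a theorem of Kolman and Matoušek (2004). If an $n$-vertex graph of bounded degree has a drawing in which at most $X$ pairs of edges cross, its vertices can be split into two parts, each of size at least $n/3$, joined by $O(\sqrt{X+n}\,\log n)$ edges.

Suppose two orders are generated in $\mathbb R^3$. Form a graph whose vertices are the $2N$ onsets. Join successive onsets along each trial, and label this edge by the earlier neuron. Join the two onsets of each neuron by a straight segment, labelled by that neuron. Degrees are at most three, and each neuron labels at most three edges.

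On every edge, the current of its label is nonnegative. At each point of an edge, at most $4k$ currents are nonnegative. For a segment, this holds because such a current must be nonnegative at an endpoint.

Project the graph radially from a point $o\in Z$ onto a sphere. If two projected edges meet, a ray from $o$ meets both. Along this ray, a current that has reached zero is positive thereafter. Just beyond the farther meeting point, both labels therefore belong to a pattern of size at most $4k$.

By Lemma S1 with $K=3$, there are only $O_k(N)$ such patterns. Hence only $O_k(N)$ pairs of projected edges meet. A small perturbation, followed by removal of loops, gives a proper drawing with no new meeting pairs. The graph thus has a balanced split with $B=O_k(\sqrt N\log N)$ cut edges.

Let $A$ and $A'$ be the sets of neurons whose onsets in the first and second trial, respectively, lie in the first part. Each occupies at most $B+1$ runs in its own order, and $|A\triangle A'|\le B$. So $A$ occupies at most $2B+1$ runs in each order, and $N/4\le|A|\le3N/4$ for large $N$.

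For a given order, at most $(N+1)^{4B+2}=e^{o(N)}$ sets have so few runs. A fixed set $A$ of this size has so few runs in a random order with probability at most $e^{o(N)}/\binom N{|A|}=e^{-\Omega(N)}$. A union bound over the candidates from the first order shows that $K^*\ge4$ with probability tending to one.

### S4.3 Many orders

We count sign vectors, as in the sign-rank bounds of Alon, Frankl and Rödl (1985). By Warren (1968), $m$ real polynomials of degree at most $D$ in $v\le m$ variables have at most $(4eDm/v)^v$ sign vectors with no zero entry.

Suppose the $P$ orders are generated at rank $K$. Cut each into $J=\lceil N/k\rceil$ blocks of at most $k$ neurons, and sample the latent state just after the last onset of each block. The $PJN$ sampled currents are quadratic in $v=(K+1)N+KPJ$ variables. For large $N$, they have at most $(8eN)^v$ sign vectors.

Each block lies in its sampled active set, which has at most $2k$ members. A sign vector therefore allows at most $(2k)^{PN}$ tuples of orders. The fraction of all $(N!)^P$ tuples that can be generated is at most
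$$e^{O(N)}N^{(K+1+KP/k-P)N}.$$
This tends to zero when $K<k(P-1)/(k+P)$.

Finally, take $K=2k-1$, so that $1-\gamma=1/(k-1)$. For $a_i$ in general position, the patterns are determined by the signs of the $(K+1)\times(K+1)$ determinants. Indeed, by the theorems of Gordan and Carathéodory, a sign choice is infeasible exactly when it matches a linear dependence among $K+2$ of the $a_i$. Cramer's rule gives the signs of that dependence.

Warren's bound leaves at most $(4eN^K)^{(K+1)N}$ families of patterns. By Section S1.4, each has at most $e^{O(N)}N^{\gamma N}$ compatible orders. The fraction of tuples that can be generated is thus at most
$$e^{O(N)}N^{(2k(2k-1)-P/(k-1))N},$$
which tends to zero when $P\ge4k^3$. ∎
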